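# Horn Rewritings of $\mathcal{ALCHI}$ Ontologies: Datalog or Exponential Materialisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Horn rewriting of an ontology is a Horn program that is equisatisfiable with it on every dataset. We determine which $\mathcal{ALCHI}$ ontologies have a Horn rewriting with small materialisations, where the rewriting may use arbitrary function symbols and equality, and equal terms are stored only once. Every $\mathcal{ALCHI}$ ontology has a rewriting whose materialisations on satisfiable datasets with $n$ facts have size $2^{O(n)}$. We prove that, unless the ontology has a plain Datalog rewriting, every Horn rewriting needs size $2^{\Omega(n)}$ in the worst case. The result uses no complexity assumption and applies to some ontologies with polynomial data complexity. It follows from a lower bound on finite models that respect the symmetries of the data. That bound also covers the parallel chase for existential rules, and shows that a finite-template constraint satisfaction problem is definable in Choiceless Polynomial Time with counting exactly when it has bounded width.

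## 1 Introduction

Disjunctive axioms make ontologies expensive to use on large datasets. Even for small description logics (DLs), they make satisfiability NP-hard in the size of the data. Horn formalisms need no case analysis: their consequences can be *materialised*, that is, computed by forward chaining and stored. For Datalog and for Horn DLs, reasoning is polynomial in the data [Hustadt et al., 2005].

Kaminski and Cuenca Grau [2015] proposed to obtain these benefits for non-Horn ontologies by *Horn rewriting*, which replaces an ontology with a Horn theory that is satisfiable with the same datasets. They gave a sufficient condition, markability, under which an ontology can be transposed into a Horn program with function symbols and equality, and from there into a Horn DL. They left open how much further the class of rewritable ontologies can be widened.

This paper asks how far any Horn rewriting technique can go if its output is to be materialised. When the target is Datalog, the answer is known through constraint satisfaction problems (CSPs) [Bienvenu et al., 2014]. It excludes some tractable ontologies, such as those that encode linear equations. Horn programs with function symbols and equality are a much richer target. They can build sets, lists and formal sums, and can keep the number of these objects small by merging them. Lower bounds for Datalog do not apply, since rules that invent polynomially many objects can express queries beyond Datalog [Krötzsch et al., 2019]. One might therefore hope that every tractable ontology has a Horn rewriting with small materialisations.

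We show that, for $\mathcal{ALCHI}$, the richer target gives no new ontology a subexponential materialisation. In Section 3, we give every $\mathcal{ALCHI}$ ontology a Horn rewriting with materialisations of size $2^{O(n)}$ on satisfiable datasets with $n$ facts. We then state our main theorem: either the ontology has a Datalog rewriting, or all of its Horn rewritings need size $2^{\Omega(n)}$ in the worst case.

In Section 4, we prove the underlying lower bound for linear equations over any prime field. We introduce *twisting*, which turns a small symmetric structure containing a certain solvable system into a structure that contains an unsolvable system but satisfies the same sentences of small quantifier rank. The systems and the analysis of their symmetries adapt a construction of OpenAI [2026].

In Section 5, we transfer the bound to every finite CSP template of unbounded width, and hence to ontologies. In Section 6, we apply it to the parallel chase and to choiceless computation. Our lower bounds concern procedures that respect the symmetries of the data. They do not cover chase variants that make order-dependent choices.

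The longer proofs are in the appendix.

## 2 Preliminaries

**Programs.** A *rule* is a universally quantified implication $\varphi\to\psi$. The body $\varphi$ is a conjunction of atoms that do not mention equality $\approx$. The head $\psi$ is a disjunction of atoms, written $\bot$ when empty, and may mention $\approx$. Terms may contain function symbols of any arity, and every variable must occur in the body. We read $\approx$ as identity and make no unique name assumption. For satisfiability, this is the same as axiomatising $\approx$ as a congruence.

A *program* is a finite set of rules. It is *Horn* if each head has at most one atom, and *Datalog* if it also has no function symbol of positive arity. A *dataset* is a finite set of ground, function-free and equality-free atoms, called facts. Its constants are called *individuals* and do not occur in programs. We write $\mathrm{Aut}(\mathcal D)$ for the group of permutations of the individuals that preserve $\mathcal D$.

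**Ontologies.** As in [Kaminski and Cuenca Grau, 2015], an $\mathcal{ALCHI}$ ontology is a finite set of normalised axioms
$$A_1\sqcap\dots\sqcap A_k\sqsubseteq C_1\sqcup\dots\sqcup C_l,\quad \exists R.A\sqsubseteq C,\quad A\sqsubseteq\exists R.B,\quad A\sqsubseteq\forall R.C,\quad S\sqsubseteq R.$$
Here $A,A_i,B$ are concept names or $\top$, $C,C_j$ are concept names or $\bot$, $S$ is a role name, and $R$ is a possibly inverse role. We consider only satisfiable ontologies, since the others have the trivial rewriting $\{\to\bot\}$.

**Definition 1.** A program $\mathcal H$ is a *rewriting* of an ontology $\mathcal O$ if, for every dataset $\mathcal D$ over the predicates of $\mathcal O$, the sets $\mathcal O\cup\mathcal D$ and $\mathcal H\cup\mathcal D$ are equisatisfiable. ⋄

**Templates.** A *template* is a finite nonempty structure $\mathbf B$ over a finite relational signature. We write $\mathcal D\to\mathbf B$ if there is a homomorphism from $\mathcal D$ to $\mathbf B$. The template has *bounded width* if the datasets with $\mathcal D\not\to\mathbf B$ are recognised by an equality-free Datalog query.

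**Proposition 2** (cf. [Lutz and Wolter, 2012; Bienvenu et al., 2014])**.** *For every $\mathcal{ALCHI}$ ontology $\mathcal O$ there is a template $\mathbf B_{\mathcal O}$ such that $\mathcal O\cup\mathcal D$ is satisfiable iff $\mathcal D\to\mathbf B_{\mathcal O}$.*

To see this, take as elements the sets of concept names realised in models of $\mathcal O$. Put $t$ in $A$ if $A\in t$, and put $(t,t')$ in $S$ if some model has an $S$-edge between elements realising $t$ and $t'$. This structure satisfies every axiom, and every model of $\mathcal O$ maps homomorphically to it.

For a prime $p$, let $\mathbf L_{p,k}$ be the template on $\mathbb F_p$ with one relation for each equation $c_1x_1+\dots+c_jx_j=b$, where $1\le j\le k$. A dataset over its signature is a linear system, and a homomorphism to $\mathbf L_{p,k}$ is a solution.

A *pp-formula* is an existentially quantified conjunction of atoms and equalities. A *pp-power* of $\mathbf B$ is a structure on $B^d$ whose relations are defined in $\mathbf B$ by pp-formulas. We use the following form of the bounded width theorem.

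**Theorem 3** [Barto and Kozik, 2014; Barto et al., 2017]**.** *If a template $\mathbf B$ does not have bounded width, then there is a prime $p$ such that, for every $k$, some pp-power of $\mathbf B$ is homomorphically equivalent to $\mathbf L_{p,k}$.*

The theorem is usually stated for $k=3$. The general case follows because longer equations are pp-definable from ternary ones and these constructions compose [Barto et al., 2018].

## 3 The Cost of a Horn Rewriting

We measure a Horn program by the number of objects that forward chaining has to store. The measure is generous to the program. Equal terms count once, however late their equality is found, and unsatisfiable datasets cost nothing.

**Definition 4.** Let $\mathcal H$ be a Horn program and let $\mathcal H\cup\mathcal D$ be satisfiable. A ground atom is *derived* if it belongs to $\mathcal D$, or is the head of a ground instance of a rule of $\mathcal H$ whose body is entailed by $\mathcal H\cup\mathcal D$. A term is *active* if it occurs, possibly as a subterm, in a derived atom.

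The *materialisation* $\mathrm{Mat}(\mathcal H,\mathcal D)$ is the relational structure whose elements are the active terms modulo entailed equality. A predicate $P$ holds of $\vec t$ if $P(\vec t)$ is entailed. For each function symbol $f$, a relation $G_f$ holds of $(\vec t,s)$ if $f(\vec t)\approx s$ is entailed.

For a Horn rewriting $\mathcal H$ of $\mathcal O$, let $\mu_{\mathcal H}(n)\in\mathbb N\cup\{\infty\}$ be the largest number of elements of $\mathrm{Mat}(\mathcal H,\mathcal D)$, where $\mathcal D$ ranges over the datasets over the predicates of $\mathcal O$ that have at most $n$ facts and are satisfiable with $\mathcal O$. ⋄

A Datalog rewriting has $\mu_{\mathcal H}(n)=O(n)$ and derives polynomially many atoms. With function symbols and equality, a rewriting always exists, because terms can represent partial maps from the data to $\mathbf B_{\mathcal O}$.

**Proposition 5.** *Every $\mathcal{ALCHI}$ ontology has a Horn rewriting $\mathcal H$ with $\mu_{\mathcal H}(n)\le 2^{O(n)}$.*

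Our main result is that one of these two kinds of rewriting is always essentially the best available.

**Theorem 6.** *For every $\mathcal{ALCHI}$ ontology $\mathcal O$, exactly one of the following holds.*

1. *$\mathbf B_{\mathcal O}$ has bounded width, and $\mathcal O$ has a Datalog rewriting.*
2. *For every Horn rewriting $\mathcal H$ of $\mathcal O$ there is $\varepsilon>0$ such that $\mu_{\mathcal H}(n)\ge 2^{\varepsilon n}$ for all sufficiently large $n$.*

Bounded width of $\mathbf B_{\mathcal O}$ is decidable in NExpTime [Bienvenu et al., 2014]. The same test therefore decides whether $\mathcal O$ has a Horn rewriting with polynomial materialisations, or even with $\mu_{\mathcal H}(n)=2^{o(n)}$.

As an example, let $\mathcal O_{\mathrm{ex}}$ consist of the following axioms, for $b\in\mathbb F_2$, distinct $\vec a,\vec a'\in\mathbb F_2^3$ and $1\le i\le3$:
$$E_b\sqsubseteq\bigsqcup_{a_1+a_2+a_3=b}K_{\vec a},\qquad K_{\vec a}\sqsubseteq\forall R_i.V_{a_i},\qquad K_{\vec a}\sqcap K_{\vec a'}\sqsubseteq\bot,\qquad V_0\sqcap V_1\sqsubseteq\bot.$$
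Given a dataset, introduce one unknown bit for each individual, and three more for each individual with an $E_b$- or $K_{\vec a}$-fact. The facts impose linear equations on these bits, so Gaussian elimination decides satisfiability in polynomial time.

Conversely, the facts $E_b(c)$, $R_1(c,x)$, $R_2(c,y)$, $R_3(c,z)$ express $x+y+z=b$. Hence the template of $\mathcal O_{\mathrm{ex}}$ does not have bounded width [Feder and Vardi, 1998]. By Theorem 6, every Horn rewriting of this tractable ontology has at least exponential materialisations.

## 4 Invariant Models and Twisting

A satisfiable dataset always has a small model of the ontology, obtained by choosing a homomorphism to the template. Forward chaining makes no such choice, so its result inherits all symmetries of the data. This is the property we exploit.

From now on, a *sentence* is a first-order sentence over a finite relational signature. It may also use the equicardinality quantifier, which states that two definable sets have the same size. This quantifier is needed only in Corollary 18.

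**Definition 7.** A sentence $\Psi$ is *sound* for a template $\mathbf B$ if every finite model of $\Psi$, restricted to the signature of $\mathbf B$, has a homomorphism to $\mathbf B$.

An *invariant model* of $\Psi$ and a dataset $\mathcal D$ consists of a finite model $M$ of $\Psi$, a homomorphism $\iota:\mathcal D\to M$, and an action of $\mathrm{Aut}(\mathcal D)$ on $M$ by automorphisms such that $\iota(gc)=g\,\iota(c)$ for all $g$ and all individuals $c$. ⋄

**The systems.** Fix a prime $p$ and write $\mathbb F=\mathbb F_p$. The *weight* $|z|$ of a vector is its number of nonzero entries, and $1_a$ is the unit vector at $a$.

Consider a simplicial complex with vertices $V$, oriented edges $E$ and oriented triangles $T$. Let $[e:v]$ and $[t:e]$ be the usual incidence numbers in $\{0,1,-1\}$. The coboundary maps $\delta_0:\mathbb F^V\to\mathbb F^E$ and $\delta_1:\mathbb F^E\to\mathbb F^T$ are
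$$(\delta_0\phi)(e)=\sum_v[e:v]\,\phi(v),\qquad(\delta_1\ell)(t)=\sum_e[t:e]\,\ell(e).$$
We have $\delta_1\delta_0=0$ and $\sum_v[e:v]=0$.

**Theorem 8** [Kaufman et al., 2024, Theorem 1.1]**.** *There are constants $C\ge1$ and $\Delta\ge2$ and a sequence of complexes with $m_1<m_2<\cdots$ vertices, where $m_{j+1}\le Cm_j$, such that in each complex:*

- *every vertex lies in at least one and at most $\Delta$ edges, and in at most $\Delta$ triangles;*
- *(E0) every $\phi\in\mathbb F^V$ differs from some constant function in at most $C|\delta_0\phi|$ vertices;*
- *(E1) for every $\ell\in\mathbb F^E$ there is $\phi\in\mathbb F^V$ with $|\ell-\delta_0\phi|\le C|\delta_1\ell|$.*

Conditions (E0) and (E1) are coboundary expansion over $\mathbb Z_p$. The cited theorem uses weighted norms, which in pure complexes of bounded degree agree with normalised Hamming weights up to constant factors. The complexes are coset complexes of $\mathrm{SL}_4(\mathbb F_q[t]/(t^s))$, for a large fixed prime $q$, over subgroups whose order does not depend on $s$. Their sizes therefore grow by a constant factor.

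Fix one of these complexes $X$ and let $m=|V|$. Write $E(v)$, $T(v)$ and $T(e)$ for the edges or triangles containing $v$ or $e$. Put $w_e=\delta_11_e$, a vector supported on $T(e)$.

**Definition 9.** The system $\mathcal S_X$ has a variable $x(e,i,a)$ for each $e\in E$, $i\in\mathbb F^{T(e)}$ and $a\in\mathbb F$. For each $v\in V$, $i\in\mathbb F^{T(v)}$ and $(a_e)\in\mathbb F^{E(v)}$, it contains the equation
$$\sum_{e\in E(v)}[e:v]\;x(e,\,i|_{T(e)},\,a_e)\;=\;\sum_{e\in E(v)}[e:v]\,a_e ,$$
written as a fact using a fixed order on $E(v)$. ⋄

This is a dataset over the signature of $\mathbf L_{p,\Delta}$ with $O(m)$ facts. It is solved by $x(e,i,a)=a$.

For $\alpha,\beta,\gamma\in\mathbb F^T$, define the following permutations of the variables, where products of vectors are pointwise:
$$\begin{aligned}
\mathsf{shift}_\alpha&:\ x(e,i,a)\mapsto x(e,\ i+\alpha|_{T(e)},\ a),\\
\mathsf{shear}_\beta&:\ x(e,i,a)\mapsto x(e,\ i,\ a+\langle w_e,\beta i\rangle),\\
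\mathsf{flip}_\gamma&:\ x(e,i,a)\mapsto x(e,\ i,\ a+\langle w_e,\gamma\rangle).
\end{aligned}$$
Since $\sum_e[e:v]\,w_e=\delta_1\delta_01_v=0$, they preserve right-hand sides and so belong to $\mathrm{Aut}(\mathcal S_X)$. Each family is an action of the additive group $\mathbb F^T$, and
$$\mathsf{shear}_\beta\circ\mathsf{shift}_\alpha=\mathsf{flip}_{\alpha\beta}\circ\mathsf{shift}_\alpha\circ\mathsf{shear}_\beta .\tag{1}$$

**Small structures.** Let $U$ be a finite relational structure that contains the variables of $\mathcal S_X$ as distinct elements and its equations as facts. Suppose that the action of $\mathrm{Aut}(\mathcal S_X)$ extends to an action on $U$ by automorphisms. For $u\in U$, define the subspaces
$$N_u=\{\gamma\in\mathbb F^T:\mathsf{flip}_\gamma u=u\},\qquad W_u=N_u^{\perp}.$$
Thus $W_u$ consists of the linear functions of $\gamma$ that can be read off from $\mathsf{flip}_\gamma u$. For instance, if $u=x(e,i,a)$ then $W_u$ is spanned by $w_e$. By (1), these functions are sparse when $U$ is small.

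**Lemma 10.** *For every $u\in U$ we have $W_u\subseteq\operatorname{im}\delta_1$, and every $w\in W_u$ satisfies $|w|\le2\log_p|U|$.*

**Gauges.** Put $J=p\Delta$ and $\eta=1/(12JC^2)$, and assume $\eta m\ge\Delta$. Call a subspace of $\operatorname{im}\delta_1$ *light* if all its vectors have weight at most $\eta m$. Fix a vertex $v_0$.

Given a function $\kappa$ on pairs of vectors, a *gauge* on a light subspace $W$ is a map $\chi:W\to\mathbb F$ with
$$\chi(w+w')=\chi(w)+\chi(w')+\kappa(w,w')\qquad\text{for all }w,w'\in W.$$
We choose $\kappa$ so that gauges exist on every light subspace, but cannot be chosen consistently at all vertices.

**Lemma 11.** *There are a function $\kappa$, defined on all pairs that span a light subspace, and constants $c_e\in\mathbb F$ for $e\in E$, such that:*

1. *every light subspace has a gauge;*
2. *if $\chi$ is a gauge on the span of $\{w_e:e\in E(v)\}$, then $\sum_{e\in E(v)}[e:v](\chi(w_e)+c_e)$ equals $-1$ for $v=v_0$ and $0$ otherwise.*

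Two gauges on $W$ differ by an additive map, which is linear because $\mathbb F$ is a prime field. Adding a linear map to a gauge gives a gauge. It follows that a gauge on $W$ extends to every light $W'\supseteq W$: take any gauge on $W'$ and correct it by a linear map.

**Twisting.** Let $r\ge\Delta$ bound the arities of the relations of $U$, and suppose that $|U|\le p^{\eta m/(2r)}$. By Lemma 10, the space $W_{\vec u}=W_{u_1}+\dots+W_{u_j}$ is light for every tuple $\vec u$ of length $j\le r$. Fix a reference gauge $\rho_Y$ on each light subspace $Y$.

**Definition 12.** Let $\chi$ be a gauge on a light subspace $W$, and let $W_u\subseteq W$. Choose $\gamma\in\mathbb F^T$ with
$$\langle w,\gamma\rangle=\chi(w)-\rho_{W_u}(w)\qquad\text{for all }w\in W_u,$$
and put $\theta_\chi(u)=\mathsf{flip}_\gamma u$. The *twist* $U^*$ has the same elements as $U$. A relation holds of $\vec u$ in $U^*$ iff it holds of $\theta_\chi(\vec u)$ in $U$, where $\chi$ is any gauge on $W_{\vec u}$. ⋄

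**Lemma 13.** *The twist is well defined and has the following properties.*

1. *$U^*$ and $U$ satisfy the same sentences of quantifier rank at most $r$.*
2. *The equations that are facts of $U^*$ have no common solution.*

If $U$ satisfied a sound sentence of quantifier rank at most $r$, then so would $U^*$, contradicting the second property. We have thus obtained the following bound.

**Theorem 14.** *Let $\Psi$ be sound for $\mathbf L_{p,\Delta}$, let $r\ge\Delta$ bound its arities and quantifier rank, and let $\eta m\ge\Delta$. Every invariant model of $\Psi$ and $\mathcal S_X$ with injective $\iota$ has more than $p^{\eta m/(2r)}$ elements.*

## 5 The Lower Bound for Ontologies

By Theorem 3, every template of unbounded width simulates linear equations through fixed gadgets. Replacing equations by gadgets preserves symmetries and increases size only linearly, so the bound carries over.

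**Theorem 15.** *Let $\mathbf B$ be a template that does not have bounded width. For all sufficiently large $n$ there is a dataset $\mathcal D_n\to\mathbf B$ with at most $n$ facts, such that the following holds. For every sentence $\Psi$ sound for $\mathbf B$ there is $\varepsilon>0$ such that, for all sufficiently large $n$, every invariant model of $\Psi$ and $\mathcal D_n$ has at least $2^{\varepsilon n}$ elements.*

A materialisation is not literally a model of its program, since function symbols are interpreted only partially. For a Horn program $\mathcal H$, let $\Psi_{\mathcal H}$ be the first-order sentence stating that:

- each $G_f$ is the graph of a partial function; and
- for each rule and each assignment, if all body terms are defined and the body holds, then all head terms are defined and the head holds.

**Lemma 16.** *Let $\mathcal H$ be a Horn rewriting of an $\mathcal{ALCHI}$ ontology $\mathcal O$. Then $\Psi_{\mathcal H}$ is sound for $\mathbf B_{\mathcal O}$. If $\mathcal D$ is nonempty, $\mathcal O\cup\mathcal D$ is satisfiable and $\mathrm{Mat}(\mathcal H,\mathcal D)$ is finite, then $\mathrm{Mat}(\mathcal H,\mathcal D)$ is an invariant model of $\Psi_{\mathcal H}$ and $\mathcal D$.*

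Theorem 6 now follows. If $\mathbf B_{\mathcal O}$ has bounded width, then the corresponding Datalog query, with its goal replaced by $\bot$, is a rewriting with $\mu_{\mathcal H}(n)=O(n)$. So the first case holds and the second fails. Otherwise the first case fails, and Theorem 15 and Lemma 16 give the second.

The argument uses the ontology only through its template. It therefore also applies when datasets are restricted to a given subset of the predicates, with $\mathbf B_{\mathcal O}$ restricted accordingly.

## 6 Further Consequences

Theorem 15 does not depend on how a model is computed. Consider a finite set of constant-free existential rules, equality-generating rules and constraints. In each round, the *parallel restricted chase* simultaneously applies every rule match whose head is not yet satisfied. It uses fresh nulls for each match and then merges equated elements.

**Corollary 17.** *Let $\mathcal O$ be an $\mathcal{ALCHI}$ ontology without a Datalog rewriting, and let $\mathcal R$ be such a rule set that is equisatisfiable with $\mathcal O$ on every dataset over the predicates of $\mathcal O$. There are satisfiable datasets with at most $n$ facts on which the parallel restricted chase of $\mathcal R$ either does not terminate or returns $2^{\Omega(n)}$ elements. This remains true if rules without existential quantifiers are given priority.*

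Choiceless Polynomial Time (CPT) with counting permits negation, counting and the creation of polynomially many objects, but no arbitrary choices. Its runs are invariant models too.

**Corollary 18.** *For a template $\mathbf B$, the class of finite structures with a homomorphism to $\mathbf B$ is definable in CPT with counting iff $\mathbf B$ has bounded width.*

## 7 Related Work

Cuenca Grau et al. [2013] used monotone circuit bounds to show that some non-Horn ontologies have no Datalog rewriting. Lutz and Wolter [2012] and Bienvenu et al. [2014] established the connection with CSPs on which we rely. These results do not bound the materialisations of Horn programs with function symbols and equality.

Rudolph and Thomazo [2015] showed that existential rules express all recursively enumerable homomorphism-closed queries. Bourgaux et al. [2021] showed that a terminating restricted chase suffices for the decidable ones. The existence of Horn rewritings is thus essentially known, and Proposition 5 follows the idea of representing cases as sets [Carral et al., 2019; Bourgaux et al., 2021].

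Equality-free rules whose Skolem chase always terminates are no more expressive than Datalog [Marnette, 2009; Zhang et al., 2015]. That argument bounds the depth of terms, which is not possible once terms can be merged. Materialisation with merging is closely related to equality saturation [Suciu et al., 2025]. Krötzsch et al. [2019] gave a query beyond Datalog with a polynomial restricted chase.

Atserias et al. [2009] proved that solvability of linear equations is not definable in counting logics, using the method of Cai et al. [1992]. Object creation defeats the classical instances of that method over ordered base graphs [Dawar et al., 2008].

The work closest to our proof is that of OpenAI [2026], which shows that a linear consistency query over $\mathbb F_3$ is not in CPT with counting. It attaches Heisenberg groups to the faces of a three-dimensional grid and uses commutators and sparse cochains to bound supports. Definition 9 and Lemma 10 are adaptations of these ideas. A subsequent preprint [arXiv:2612.21673] obtains state-size bounds of $2^{\Omega(n^{1/2-1/d})}$, for each fixed $d\ge3$, for choiceless programs with witnessed choice.

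Our argument differs in three respects. Twisting applies to any finite structure with a group action, so it needs no bound on the objects created before merging. Coboundary expanders give an exponent linear in $n$, matching Proposition 5. Finally, treating all primes yields a classification of all templates.

## 8 Conclusion and Future Work

We have determined which $\mathcal{ALCHI}$ ontologies can be given small materialisations by Horn rewriting. Even with arbitrary function symbols and equality, they are exactly the Datalog-rewritable ones, and for all others the optimal worst-case size is $2^{\Theta(n)}$. No relaxation of markability can move this boundary.

Two questions remain open. First, the sequential restricted chase and the core chase need not return invariant models, and we do not know whether the dichotomy holds for the smallest universal models of existential rules. Second, ontologies with functional roles need not have a finite template, so our classification does not cover $\mathcal{ALCHIF}$.

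## References

- A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. *Theor. Comput. Sci.* 410(18), 2009.
- L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM* 61(1), 2014.
- L. Barto, A. Krokhin, R. Willard. Polymorphisms, and how to use them. *Dagstuhl Follow-Ups* 7, 2017.
- L. Barto, J. Opršal, M. Pinsker. The wonderland of reflections. *Israel J. Math.* 223, 2018.
- M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39(4), 2014.
- C. Bourgaux, D. Carral, M. Krötzsch, S. Rudolph, M. Thomazo. Capturing homomorphism-closed decidable queries with existential rules. *KR*, 2021.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4), 1992.
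- D. Carral, I. Dragoste, M. Krötzsch, C. Lewe. Chasing sets: how to use existential rules for expressive reasoning. *IJCAI*, 2019.
- B. Cuenca Grau, B. Motik, G. Stoilos, I. Horrocks. Computing Datalog rewritings beyond Horn ontologies. *IJCAI*, 2013.
- A. Dawar, D. Richerby, B. Rossman. Choiceless polynomial time, counting and the Cai–Fürer–Immerman graphs. *Ann. Pure Appl. Logic* 152, 2008.
- T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28(1), 1998.
- E. Grädel, W. Pakusa, S. Schalthöfer, Ł. Kaiser. Characterising choiceless polynomial time with first-order interpretations. *LICS*, 2015.
- L. Hella. Logical hierarchies in PTIME. *Inf. Comput.* 129(1), 1996.
- U. Hustadt, B. Motik, U. Sattler. Data complexity of reasoning in very expressive description logics. *IJCAI*, 2005.
- M. Kaminski, B. Cuenca Grau. Computing Horn rewritings of description logics ontologies. *IJCAI*, 2015. arXiv:1504.05150.
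- T. Kaufman, I. Oppenheim, S. Weinberger. Coboundary expansion of coset complexes. arXiv:2411.02819, 2024.
- M. Krötzsch, M. Marx, S. Rudolph. The power of the terminating chase. *ICDT*, 2019.
- C. Lutz, F. Wolter. Non-uniform data complexity of query answering in description logics. *KR*, 2012.
- B. Marnette. Generalized schema-mappings: from termination to tractability. *PODS*, 2009.
- OpenAI. Choiceless polynomial time with counting does not capture polynomial time. Preprint, github.com/openai/math, 2026.
- S. Rudolph, M. Thomazo. Characterization of the expressivity of existential rule queries. *IJCAI*, 2015.
- D. Suciu, Y. R. Wang, Y. Zhang. Semantic foundations of equality saturation. *ICDT*, 2025.
- H. Zhang, Y. Zhang, J.-H. You. Existential rule languages with finite chase: complexity and expressiveness. *AAAI*, 2015.
- A Lean-verified proof that CPT+WSC+Rank is a proper subset of PTIME. arXiv:2612.21673, 2026.

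## A Proofs for Section 3

**Proof of Proposition 5.** Let $\mathbf B=\mathbf B_{\mathcal O}$. We use fresh predicates $\mathsf{Ind}$, $\mathsf{Set}$ and $\mathsf{Bad}$, a constant $\mathsf{nil}$, and a binary function symbol $f_b$ for each $b\in B$. The program $\mathcal H$ derives $\mathsf{Ind}$ for every argument of a predicate of $\mathcal O$. For all $b,c\in B$ and all concept names $A$ and role names $S$ of $\mathcal O$, it also contains:
$$\begin{aligned}
&\to\mathsf{Set}(\mathsf{nil})\\
\mathsf{Set}(w)\wedge\mathsf{Ind}(x)&\to\mathsf{Set}(f_b(x,w))\\
\mathsf{Set}(w)\wedge\mathsf{Ind}(x)&\to f_b(x,f_b(x,w))\approx f_b(x,w)\\
\mathsf{Set}(w)\wedge\mathsf{Ind}(x)\wedge\mathsf{Ind}(y)&\to f_b(x,f_c(y,w))\approx f_c(y,f_b(x,w))\\
\mathsf{Set}(w)\wedge A(x)&\to\mathsf{Bad}(f_b(x,w))&&\text{if }b\notin A^{\mathbf B}\\
\mathsf{Set}(w)\wedge S(x,y)&\to\mathsf{Bad}(f_b(x,f_c(y,w)))&&\text{if }(b,c)\notin S^{\mathbf B}\\
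\mathsf{Set}(w)\wedge\mathsf{Ind}(x)\wedge\textstyle\bigwedge_{b\in B}\mathsf{Bad}(f_b(x,w))&\to\mathsf{Bad}(w)\\
\mathsf{Bad}(\mathsf{nil})&\to\bot
\end{aligned}$$

A *set term* is $\mathsf{nil}$, or $f_b(x,w)$ with $x$ an individual and $w$ a set term. It represents the set of pairs $(x,b)$ used to build it. By the first four rules, every set term satisfies $\mathsf{Set}$, and set terms that represent the same set are entailed to be equal.

Suppose $\mathcal D\not\to\mathbf B$. A set term that represents a total map from the individuals to $B$ violates some fact. It is then equal to a term to which the fifth or sixth rule assigns $\mathsf{Bad}$. By the seventh rule and downward induction, every set term that represents a partial map satisfies $\mathsf{Bad}$. This includes $\mathsf{nil}$, so $\mathcal H\cup\mathcal D$ is unsatisfiable.

Now let $h:\mathcal D\to\mathbf B$ be a homomorphism. Extend $\mathcal D$ by three new elements $0,1,*$. Interpret $\mathsf{Ind}$ as the individuals, $\mathsf{Set}$ as $\{0,1\}$, $\mathsf{Bad}$ as $\{0\}$, and $\mathsf{nil}$ as $1$. For an individual $x$ and $w\in\{0,1\}$, let $f_b(x,w)$ be $w$ if $h(x)=b$ and $0$ otherwise. Let all other function values be $*$. Every rule holds in this structure, so $\mathcal H\cup\mathcal D$ is satisfiable.

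In this model, the only ground terms satisfying $\mathsf{Set}$ are set terms. The only ones satisfying $\mathsf{Ind}$ or a predicate of $\mathcal O$ are individuals. Hence, in a rule instance with an entailed body, $w$ is a set term and $x,y$ are individuals. All active terms are therefore individuals or set terms. There are at most $2n$ individuals, so $\mu_{\mathcal H}(n)\le2n+2^{2n|B|}$. ∎

## B Proofs for Section 4

**Proof of Lemma 10.** If $\gamma$ is orthogonal to $\operatorname{im}\delta_1$, then $\mathsf{flip}_\gamma$ is the identity of $\mathrm{Aut}(\mathcal S_X)$ and so fixes $u$. Thus $(\operatorname{im}\delta_1)^\perp\subseteq N_u$, which gives $W_u\subseteq\operatorname{im}\delta_1$.

Let $k=\log_p|U|$, and consider
$$P=\{\alpha:\mathsf{shift}_\alpha u=u\},\qquad Q=\{\beta:\mathsf{shear}_\beta u=u\}.$$
These are subspaces of $\mathbb F^T$, of codimension at most $k$ by the orbit–stabiliser theorem. By (1), $\alpha\beta\in N_u$ for all $\alpha\in P$ and $\beta\in Q$.

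Take $w\in W_u$. Then $\langle w\alpha,\beta\rangle=\langle w,\alpha\beta\rangle=0$ for all such $\alpha$ and $\beta$. The linear map $\alpha\mapsto w\alpha$ has rank $|w|$ and sends $P$ into $Q^\perp$. Hence $|w|\le\operatorname{codim}P+\dim Q^\perp\le2k$. ∎

**Proof of Lemma 11.** We proceed in three steps.

*Step 1: a partially additive function.* Call $\ell\in\mathbb F^E$ *short* if $\delta_1\ell=0$ and $|\ell|<m/(3C)$. By (E1), a short $\ell$ equals $\delta_0\phi$ for some $\phi$. By (E0), we can subtract a constant from $\phi$ to obtain $|\phi|\le C|\ell|<m/3$.

The $\phi$ with $\delta_0\phi=\ell$ and $|\phi|<m/3$ is unique. Indeed, the difference of two such functions is constant by (E0) and vanishes at some vertex. Define $\lambda(\ell)=\phi(v_0)$.

Suppose that $\ell$, $\ell'$ and $\ell+\ell'$ are short, with associated functions $\phi$, $\phi'$ and $\phi''$. Then $\phi+\phi'-\phi''$ is constant and has weight less than $m$, so it is zero. Hence
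$$\lambda(\ell+\ell')=\lambda(\ell)+\lambda(\ell').\tag{2}$$

By (E1), for each $w\in\operatorname{im}\delta_1$ we can fix $s(w)\in\mathbb F^E$ with $\delta_1s(w)=w$ and $|s(w)|\le C|w|$. In particular, $s(0)=0$.

The vectors $s(w)$ with $|w|\le\eta m$ and the unit vectors $1_e$ all have weight at most $C\eta m$. A linear combination of at most $3J$ of them has weight at most $m/(4C)$, and so is short whenever it lies in $\ker\delta_1$. Every argument of $\lambda$ below is of this form, so (2) always applies.

*Step 2: existence of gauges.* Define
$$\kappa(w,w')=\lambda\big(s(w)+s(w')-s(w+w')\big).$$
Let $W$ be light. On $W\times\mathbb F$, define
$$(w,a)\oplus(w',a')=(w+w',\ a+a'+\kappa(w,w')).$$
This operation is commutative and has neutral element $(0,0)$. Induction with (2) shows that, for $j\le J$ and with brackets to the left,
$$(w_1,a_1)\oplus\dots\oplus(w_j,a_j)=\Big(\sum_iw_i,\ \ \sum_ia_i+\lambda\Big(\sum_is(w_i)-s\Big(\sum_iw_i\Big)\Big)\Big).\tag{3}$$

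For $j=3$, the right-hand side is symmetric in the summands, so $\oplus$ is associative. For $p$ equal summands, it is $(0,0)$. Thus $W\times\mathbb F$ is an abelian group of exponent $p$, that is, a vector space over $\mathbb F$.

The projection onto $W$ is linear and surjective, so it has a linear section $w\mapsto(w,\chi(w))$. Additivity of this section says exactly that $\chi$ is a gauge.

*Step 3: the vertex sums.* The span of $\{w_e:e\in E(v)\}$ is supported on $T(v)$. It is light because $\Delta\le\eta m$. Let $\chi$ be a gauge on it, and define
$$c_e=\lambda(s(w_e)-1_e),$$
which depends on neither $v$ nor $\chi$.

List each $w_e$ once if $[e:v]=1$, and $p-1$ times if $[e:v]=-1$. The list has at most $J$ entries and sums to $0$. The map $w\mapsto(w,\chi(w))$ is a group homomorphism, so (3) gives
$$0=\sum_e[e:v]\,\chi(w_e)+\lambda\Big(\sum_e[e:v]\,s(w_e)\Big).$$
Moreover,
$$\sum_e[e:v]\,s(w_e)=\delta_01_v+\sum_e[e:v]\,(s(w_e)-1_e).$$
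By (2), the value of $\lambda$ on this vector is $1_v(v_0)+\sum_e[e:v]\,c_e$. Substituting this value proves the second claim. ∎

**Proof of Lemma 13.** In Definition 12, the map $\chi-\rho_{W_u}$ is linear on $W_u$. So $\gamma$ exists and is unique modulo $W_u^\perp=N_u$, and $\theta_\chi(u)$ is well defined. Flips commute, so applying a flip to $u$ does not change $W_u$. The definition gives three further facts.

- (a) For each subspace $Y\subseteq W$, the map $\theta_\chi$ acts on $\{u:W_u=Y\}$ as a single flip. It therefore permutes this set.
- (b) If $\chi'$ extends $\chi$, then $\theta_{\chi'}$ extends $\theta_\chi$.
- (c) If $\chi$ and $\chi'$ are gauges on the same $W$, then $\chi'-\chi=\langle\cdot,\gamma\rangle$ on $W$ for some $\gamma$, and $\theta_{\chi'}=\mathsf{flip}_\gamma\circ\theta_\chi$.

Flips are automorphisms of $U$. By (c), the relations of $U^*$ therefore do not depend on the choice of gauge. By (a) and (b), each $\theta_\chi$ is a partial isomorphism from $U^*$ to $U$ with domain $\{u:W_u\subseteq W\}$.

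*Property 1.* We use the $r$-round bijective game. In each round, Duplicator offers a bijection $F:U^*\to U$, Spoiler chooses $u$, and the pair $(u,F(u))$ is added to the position. Duplicator wins if the position always remains a partial isomorphism. A winning strategy implies agreement on all sentences of quantifier rank at most $r$, including those with unary generalised quantifiers such as equicardinality [Hella, 1996].

Duplicator keeps the position in the form $(\vec u,\theta_\chi(\vec u))$, with $\chi$ a gauge on $W_{\vec u}$. The empty position has this form. Suppose that fewer than $r$ rounds have been played. For each subspace $Y$ of the form $W_u$, the sum $W_{\vec u}+Y$ is light, so $\chi$ extends to a gauge $\chi^Y$ on it. Duplicator offers
$$F(u)=\theta_{\chi^{W_u}}(u),$$
which is a bijection by (a). By (b), whichever $u$ Spoiler chooses, the new position has the required form with the gauge $\chi^{W_u}$.

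*Property 2.* For each edge $e$, let $y_e=x(e,0,0)$. Then $W_{y_e}$ is spanned by $w_e$. Let $d_e$ be the value at $w_e$ of the reference gauge on this span.

Fix a vertex $v$ and a gauge $\chi$ on the span of $\{w_e:e\in E(v)\}$. By Definition 12,
$$\theta_\chi(y_e)=x(e,0,a_e),\qquad\text{where }a_e=\chi(w_e)-d_e.$$
The equation of $\mathcal S_X$ indexed by $v$, $0$ and $(a_e)$ is a fact of $U$. Hence $U^*$ contains the fact
$$\sum_{e\in E(v)}[e:v]\,y_e=b_v,\qquad\text{where }b_v=\sum_{e\in E(v)}[e:v]\,a_e .$$
By Lemma 11,
$$b_v=-1_v(v_0)-\sum_{e\in E(v)}[e:v]\,(c_e+d_e).$$
Add these equations over all vertices. Since $\sum_v[e:v]=0$ for each edge, the left-hand sides sum to $0$ and the right-hand sides sum to $-1$. ∎

## C Proofs for Section 5

**Proof of Theorem 15.** Take $p$ from Theorem 3, and take $C$, $\Delta$ and the complexes from Theorem 8. Let $\mathbf P$ be a pp-power of $\mathbf B$ on $B^d$ that is homomorphically equivalent to $\mathbf L=\mathbf L_{p,\Delta}$. For each predicate $Q$ of $\mathbf L$, let $\psi_Q$ be its defining pp-formula. We may assume that the predicates of $\mathbf L$ occur in neither $\mathbf B$ nor $\Psi$.

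*The datasets.* Let $X$ be one of the complexes, with $m$ vertices. Introduce a symbol $(x,l)$ for each variable $x$ of $\mathcal S_X$ and each $1\le l\le d$. For each fact $F=Q(x_1,\dots,x_j)$ of $\mathcal S_X$ and each quantified variable $y$ of $\psi_Q$, introduce a symbol $(F,y)$. Instantiate the conjuncts of $\psi_Q$ with the symbols $(x_i,l)$ and $(F,y)$.

Let $K$ be the set of symbols modulo the equivalence generated by the instantiated equalities. Let $\mathcal D_X$ consist of the instantiated relational atoms, read over $K$. There is a constant $c$ such that $|K|$, $|\mathcal D_X|$ and the number of variables of $\mathcal S_X$ are all at most $cm$.

Since $\mathcal S_X\to\mathbf L\to\mathbf P$, the symbols can be assigned values in $B$ that satisfy all instantiated conjuncts. Hence $\mathcal D_X\to\mathbf B$.

The group $\mathrm{Aut}(\mathcal S_X)$ acts on the symbols by $g(x,l)=(gx,l)$ and $g(F,y)=(gF,y)$. This action descends to $K$ and preserves $\mathcal D_X$. It thus gives a group homomorphism $\mathrm{Aut}(\mathcal S_X)\to\mathrm{Aut}(\mathcal D_X)$.

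*A sound sentence for $\mathbf L$.* Take a fresh unary predicate $\mathsf M$ and fresh binary predicates $\Pi_1,\dots,\Pi_d$. Let $\Psi'$ state that:

1. $\mathsf M$ is nonempty, and the substructure on $\mathsf M$ satisfies $\Psi$;
2. the predicates of $\mathbf B$ hold only of elements of $\mathsf M$;
3. every element that occurs in a fact over a predicate of $\mathbf L$ has exactly one $\Pi_l$-successor for each $l$;
4. whenever $Q(x_1,\dots,x_j)$ holds, $\psi_Q$ holds of the corresponding successors.

In a finite model of $\Psi'$, soundness of $\Psi$ gives a homomorphism $h$ from the substructure on $\mathsf M$ to $\mathbf B$. By condition 2, any extension of $h$ to the remaining elements still preserves the predicates of $\mathbf B$. Homomorphisms preserve pp-formulas, so
$$x\mapsto\big(h(\Pi_1(x)),\dots,h(\Pi_d(x))\big)$$
maps the equations of the model homomorphically to $\mathbf P$, and from there to $\mathbf L$. Thus $\Psi'$ is sound for $\mathbf L$.

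*The bound.* Let $(M,\iota)$ be an invariant model of $\Psi$ and $\mathcal D_X$. Let $K_0$ contain the elements of $K$ that occur in no fact of $\mathcal D_X$, and extend $\iota$ by the identity on $K_0$. Let $U$ be the disjoint union of $\mathcal S_X$, $M$ and $K_0$. Interpret $\mathsf M$ as the domain of $M$, and let $\Pi_l$ send each variable $x$ to the image under $\iota$ of the class of $(x,l)$.

Then $U\models\Psi'$, with the images of the symbols $(F,y)$ as witnesses for condition 4. The group $\mathrm{Aut}(\mathcal S_X)$ acts on all three parts of $U$. It preserves each $\Pi_l$ because $\iota$ commutes with the action. So $U$ is an invariant model of $\Psi'$ and $\mathcal S_X$ in which the variables remain distinct. For large $m$, Theorem 14 gives
$$|M|>p^{\eta m/(2r)}-2cm,$$
where $r$ does not depend on $X$.

Finally, let $\mathcal D_n=\mathcal D_X$ for the largest complex $X$ with $cm\le n$. Then $m\ge n/(cC)$, and the theorem follows. ∎

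**Proof of Lemma 16.** Let $M$ be a finite model of $\Psi_{\mathcal H}$. Add an element $*$ that belongs to no relation. Make all functions total by giving the value $*$ to every undefined application, including every application with an argument $*$.

Suppose that the body of a rule holds in the resulting structure. Bodies do not mention $\approx$, so no argument of a body atom has value $*$, and neither does any of its subterms. Every variable occurs in the body. Hence the assignment lies in $M$ and all body terms are defined there. By $\Psi_{\mathcal H}$, the head holds. The completed structure is therefore a model of $\mathcal H$.

Let $\mathcal D'$ consist of the facts of $M$ over the predicates of $\mathcal O$, with the elements of $M$ as individuals. We have shown that $\mathcal H\cup\mathcal D'$ is satisfiable. So $\mathcal O\cup\mathcal D'$ is satisfiable, and $\mathcal D'\to\mathbf B_{\mathcal O}$. This proves soundness.

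Now let $M=\mathrm{Mat}(\mathcal H,\mathcal D)$. Each $G_f$ is the graph of a partial function, because entailed equality is a congruence. Suppose that the body of a rule is defined and true in $M$ under some assignment, and choose a representative term for the value of each variable. The body of the resulting ground instance is entailed. Its head is not $\bot$, since $\mathcal H\cup\mathcal D$ is satisfiable. The head is thus a derived atom, so it is entailed and all its subterms are active. It is therefore defined and true in $M$, and $M\models\Psi_{\mathcal H}$.

Let $\iota$ send each individual to its class. Every $g\in\mathrm{Aut}(\mathcal D)$ acts on ground terms by renaming individuals, and this renaming fixes $\mathcal H\cup\mathcal D$. It therefore preserves entailment and active terms. This gives an action on $M$ by automorphisms that commutes with $\iota$. ∎

## D Proofs for Section 6

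**Proof of Corollary 17.** The conjunction of $\mathcal R$ is sound for $\mathbf B_{\mathcal O}$, because the facts of any finite model of $\mathcal R$ over the predicates of $\mathcal O$ form a dataset satisfiable with $\mathcal O$.

By induction on rounds, $\mathrm{Aut}(\mathcal D)$ acts on every stage of the chase. An automorphism permutes the unsatisfied matches of each rule. We let it send each null created for a match to the corresponding null created for the image of that match. The equivalence used for merging is invariant, so the action passes to the quotient. Giving priority to some rules does not affect this argument.

A terminating chase therefore returns an invariant model, and Theorem 15 applies. ∎

**Proof of Corollary 18.** CPT with counting can evaluate Datalog queries and is closed under complement. This gives one direction.

For the other, we use the characterisation of Grädel et al. [2015]. Every class definable in CPT with counting is decided by an initial interpretation, a step interpretation, a halting sentence and an output sentence, all in first-order logic with the equicardinality quantifier. On input $A_0$, the interpretations produce structures $A_1,\dots,A_l$ of polynomial total size. The elements of each are equivalence classes of fixed-length tuples of the previous one. The structure $A_l$ is the first to satisfy the halting sentence, and it satisfies the output sentence iff $A_0$ is in the class.

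Encode a run as the disjoint union of $A_0,\dots,A_l$ and a linear order of polynomial length, using the predicates of $\mathbf B$ only on $A_0$. Add relations that assign to each element its stage number, and to each tuple in the domain of an interpretation its class at the next stage. If the equivalence is generated by a definable relation, also record the distances between equivalent tuples in the graph of that relation, as positions in the linear order.

A single sentence $\Psi$ expresses that each stage is the interpretation of the preceding one, that the last stage is the first to halt, and that it accepts. It also states that the predicates of $\mathbf B$ occur only at stage $0$. If the program decides the existence of a homomorphism to $\mathbf B$, then $\Psi$ is sound for $\mathbf B$.

Automorphisms of $A_0$ act on every stage, fix the linear order and preserve the added relations. So every nonempty dataset $\mathcal D\to\mathbf B$ has an invariant model of $\Psi$ of polynomial size. By Theorem 15, $\mathbf B$ has bounded width. ∎
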